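# Generalization of Graph Convolutional Neural Networks by a Hold-Out Argument

Claude

*Autonomous unpublished manuscript*

## Abstract

Verma and Zhang bounded the generalization gap of a single-layer graph convolutional neural network (GCNN) trained by $T$ steps of stochastic gradient descent (SGD). Their bound is of order $\lambda^{2T}/\sqrt m$, where $\lambda$ is the spectral norm of the graph filter and $m$ is the sample size. Their proof establishes uniform stability by coupling two runs of SGD, and then converts stability into generalization. We give a direct proof that follows a single run and needs only Hoeffding's lemma. SGD reads at most $T$ training samples, so the others form a hold-out set. The argument uses no smoothness, replaces $\lambda^{2T}$ by $\lambda^2$ in the $1/m$ term, and removes both $\lambda$ and $T$ from the $1/\sqrt m$ term.

## 1 Introduction

A GCNN [10] predicts the label of a node from a weighted sum of the features around it, with weights supplied by a graph filter. Verma and Zhang [15] asked how this filter affects the gap between test error and training error. Their main theorem bounds the gap for a single-layer model trained by SGD.

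Their proof has two stages. The first compares runs of SGD on training sets that differ in one sample. It requires two gradient estimates, a recursion for the distance between the runs, and eigenvalue interlacing. The second turns this comparison into a tail bound, using an exchange of samples, bounded-difference estimates and McDiarmid's inequality.

We show that both stages can be omitted. Once the order in which SGD reads the data is fixed, the unread samples are independent of the final weights. The samples that were read are independent of the initial weights. Scoring each sample at weights independent of it gives a sum to which Hoeffding's lemma applies, and changes at most $T$ terms of the generalization gap.

**Our contributions are the following:**

- We prove Theorem 1 of [15] without a second training set, a recursion, or a theorem relating stability to generalization.
- The same proof gives an explicit bound with a smaller order of growth in $\lambda$ and $T$, and it covers non-smooth activations such as ReLU.

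Section 2 credits the ideas we use. Section 3 contains the theorem and its complete proof. Section 4 records some consequences, and Section 5 concludes.

## 2 Related Work

**Generalization Bounds on GCNNs**: The proof in [15] adapts the SGD analysis of Hardt, Recht and Singer [8] and the stability theorem of Bousquet and Elisseeff [4]. Yang, Li, Feng and Zhuang [16] extend the same two stages to deep GCNNs, again with a bound exponential in $T$. Lv [12] instead bounds the Rademacher complexity of norm-constrained GCNNs. A version of the elementary filter estimate in our Part I also appears there.

**Stability of SGD**: Hardt et al. observed that SGD is unlikely to read a given sample during its first steps [8, Lemma 3.11 of the arXiv version]; see also [2]. Applied to the whole run, this bounds the expected effect of replacing a sample by $MT/m$. Combining it with [4] is the shortest route to the theorem of [15] that we can assemble from earlier results. That route still needs the entire second stage described above, and it leaves a factor $2T+1$ in the $1/\sqrt m$ term. Sharper stability theorems [7, 5, 14] avoid such a factor, but have harder proofs.

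**Hold-Out Bounds**: Our ingredients come from this literature. Testing a predictor on the samples not used to build it is the basis of sample compression bounds [11]. Scoring each sample with a predictor that has not seen it is the idea of progressive validation, due to Blum, Kalai and Langford [3]. Passing a concentration bound through an average by convexity goes back to Hoeffding [9]. The closest result to our Part II is Cornec's Hoeffding-type bound for the held-out error of predictors averaged over subsamples [6]. What we add is the observation that these ideas, applied to the sum in Equation (6), prove and sharpen the theorem of [15].

## 3 Generalization Guarantees for GCNNs

### 3.1 Graph Convolution Neural Networks

**Notations**: Fix a graph $G$ with $N$ nodes, node features $\mathbf x_j\in\mathbb R^D$, and a filter $g(\mathbf L)\in\mathbb R^{N\times N}$. Write
$$\lambda=\lambda_G^{\max}=\|g(\mathbf L)\|_2 .$$
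This is the largest singular value of the filter, or its largest absolute eigenvalue when the filter is symmetric.

For a node $\mathbf x$, let $e_{\mathbf xj}$ be the entries of the corresponding row of $g(\mathbf L)$. Its ego-graph $\mathcal N(\mathbf x)$ consists of $\mathbf x$ and the nodes $j$ with $e_{\mathbf xj}\ne0$. Let $\mathbf X_{\mathbf x}$ be the matrix whose rows are the features of these nodes. We assume the normalization $\|\mathbf X_{\mathbf x}\|_2\le1$, which includes the unit-norm ego-graph signals of [15].

**Single Layer GCNN**: With weights $\theta\in\mathbb R^D$ and activation $\sigma$, the output at $\mathbf x$ is
$$f(\mathbf x,\theta)=\sigma(\mathbf a_{\mathbf x}^{\top}\theta),\qquad \mathbf a_{\mathbf x}=\sum_{j\in\mathcal N(\mathbf x)}e_{\mathbf xj}\,\mathbf x_j .$$

### 3.2 Main Result

The sampling model, the SGD algorithm and the risks $R$ and $R_{emp}$ are those of [15]. We recall them in Section 3.3.

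**Theorem 1 (GCNN Generalization Gap).** *Let the activation be $\alpha_\sigma$-Lipschitz, and let the loss be $\alpha_\ell$-Lipschitz in the prediction with values in $[0,M]$. Let $A_S$ be the single-layer GCNN obtained by $T\ge1$ steps of SGD with learning rate $\eta$ on $m$ i.i.d. samples $S$. Put*
$$\Delta=\min\{M,\ \eta T\alpha_\ell^2\alpha_\sigma^2\lambda^2\}.$$
*For every $\delta\in(0,1)$, with probability at least $1-\delta$ over $S$,*
$$\mathbf E_{\rm sgd}\big[R(A_S)-R_{emp}(A_S)\big]\le\frac{2T\Delta}{m}+M\sqrt{\frac{\log(1/\delta)}{2m}}. \tag{1}$$

**Corollary 1 (Theorem 1 of [15]).** *With the same probability,*
$$\mathbf E_{\rm sgd}\big[R(A_S)-R_{emp}(A_S)\big]\le\frac1m\,\mathcal O(\lambda^{2T})+\big(\mathcal O(\lambda^{2T})+M\big)\sqrt{\frac{\log(1/\delta)}{2m}} .$$

**Proof**: As in [15], the symbol $\mathcal O(\lambda^{2T})$ abbreviates a polynomial bound of degree at most $2T$ in $\lambda$, with coefficients independent of $m$, $\delta$ and the graph. We have $2T\Delta\le2\eta T^2\alpha_\ell^2\alpha_\sigma^2\lambda^2$, and the second $\mathcal O$-term may be taken to be zero. ∎

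**Remarks**: The corollary does not depend on holding $T$ fixed. Before its constants are suppressed, the bound in [15] reads
$$\frac{2B}{m}+(4B+M)\sqrt{\frac{\log(1/\delta)}{2m}},\qquad B=c\lambda^2\sum_{t=1}^{T}(1+\eta\nu_\ell\nu_\sigma\lambda^2)^{t-1}. \tag{2}$$
Here $\nu_\ell,\nu_\sigma>0$ are smoothness constants and $c=\eta\alpha_\ell\alpha_\sigma\nu_\ell$. From $B\ge cT\lambda^2$ and $2T\le2^T$ we get
$$
\begin{aligned}
T\Delta&\le(\alpha_\ell\alpha_\sigma T/\nu_\ell)\,B &&\text{for all }\lambda,\\
T\Delta&\le(M/c)\,B &&\text{for }\lambda\ge1,\\
2T\Delta&\le M\lambda^{2T} &&\text{for }\lambda\ge\sqrt2 .
\end{aligned}
$$
The last two comparisons are uniform in $T$ and $m$, including $T\ge m$. The filters discussed in [15] are $\mathbf A+\mathbf I$, $\mathbf D^{-1/2}\mathbf A\mathbf D^{-1/2}+\mathbf I$ and $\mathbf D^{-1}\mathbf A+\mathbf I$, where $\mathbf A$ and $\mathbf D$ are the adjacency and degree matrices. All three have $\lambda\ge2$ on an unweighted graph without isolated nodes. For them, the two hidden constants in Corollary 1 can be taken to be $M$ and $0$, for every $\eta$ and $T$.

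**Proof Strategy**: There are two steps.

1. **Rescoring the samples that were read.** We score these samples at the initial weights. This costs at most $2T\Delta/m$.
2. **Bounding the rescored sum.** This sum obeys the same exponential moment bound as a sum of $m$ independent terms.

### 3.3 Preliminaries

**Sampling Process**: A sample $\mathbf z=(\mathbf x,y)$ is a labelled node together with its ego-graph. The training set $S=(\mathbf z_1,\dots,\mathbf z_m)$ is drawn i.i.d. from a distribution $\mathcal D$. All functions are assumed measurable.

**SGD**: The initial weights $\theta_0$ are fixed. An index sequence $(i_1,\dots,i_T)\in\{1,\dots,m\}^T$ is drawn independently of $S$, and $\mathbf E_{\rm sgd}$ is the average over this sequence. Its law is arbitrary, so both uniform sampling and random permutations are allowed. Step $t$ takes $(\mathbf x,y)=\mathbf z_{i_t}$ and sets
$$\theta_t=\theta_{t-1}-\eta\,\ell'(\sigma(u),y)\,\sigma'(u)\,\mathbf a_{\mathbf x},\qquad u=\mathbf a_{\mathbf x}^\top\theta_{t-1}. \tag{3}$$
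Here $\ell'$ is the derivative of the loss in the prediction. Where a derivative does not exist, any fixed convention with $|\ell'|\le\alpha_\ell$ and $|\sigma'|\le\alpha_\sigma$ may be used. The trained model is $A_S=f(\cdot,\theta_T)$.

**Generalization Gap**: Let $\phi(\theta,\mathbf z)=\ell(f(\mathbf x,\theta),y)\in[0,M]$. Then
$$R(A_S)=\mathbf E_{\mathbf z\sim\mathcal D}\,\phi(\theta_T,\mathbf z),\qquad R_{emp}(A_S)=\frac1m\sum_{j=1}^m\phi(\theta_T,\mathbf z_j).$$
The constant $M>0$ is the loss bound of [15, Theorem 2]. If that bound is assumed only at trained weights, define $\phi$ by clipping the loss to $[0,M]$. This preserves both risks and the Lipschitz bound.

**Hoeffding's Lemma** [9]: *If $W$ has mean zero and takes values in an interval of length $M$, then $\mathbf E\,e^{sW}\le e^{s^2M^2/8}$ for all real $s$.*

Indeed, $\log\mathbf E\,e^{sW}$ and its derivative vanish at $s=0$. Its second derivative is the variance of a distribution on that interval, and so is at most $M^2/4$.

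### 3.4 Proof of the Main Result

Define the centered loss
$$h(\theta,\mathbf z)=\mathbf E_{\mathbf z'\sim\mathcal D}\,\phi(\theta,\mathbf z')-\phi(\theta,\mathbf z).$$
For fixed $\theta$ and $\mathbf z\sim\mathcal D$, it has mean zero and lies in an interval of length $M$. Moreover,
$$R(A_S)-R_{emp}(A_S)=\frac1m\sum_{j=1}^m h(\theta_T,\mathbf z_j). \tag{4}$$

**Proof Part I (Rescoring the Samples That Were Read)**: Every row of $g(\mathbf L)$ has Euclidean norm at most $\lambda$, so $\|\mathbf a_{\mathbf x}\|\le\|\mathbf X_{\mathbf x}\|_2\,\lambda\le\lambda$. Put $\gamma=\alpha_\ell\alpha_\sigma\lambda$. Then $\phi$ is $\gamma$-Lipschitz in $\theta$, and each step (3) has length at most $\eta\gamma$. Hence, for every $\mathbf z$,
$$|\phi(\theta_T,\mathbf z)-\phi(\theta_0,\mathbf z)|\le\min\{M,\eta T\gamma^2\}=\Delta. \tag{5}$$

Let $J=\{i_1,\dots,i_T\}$ be the set of indices that SGD reads, and define
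$$H=\sum_{j\in J}h(\theta_0,\mathbf z_j)+\sum_{j\notin J}h(\theta_T,\mathbf z_j). \tag{6}$$
This differs from the sum in (4) in at most $T$ terms, and by (5) each term changes by at most $2\Delta$. Therefore
$$R(A_S)-R_{emp}(A_S)\le\frac{2T\Delta}{m}+\frac Hm. \tag{7}$$

**Proof Part II (Bounding the Rescored Sum)**: Fix the index sequence and let $s>0$. Given $(\mathbf z_j)_{j\in J}$, the weights $\theta_T$ are fixed and the remaining samples are still i.i.d. Apply Hoeffding's lemma first to those remaining samples, conditionally, and then to the samples in $J$:
$$\mathbf E_S\,e^{sH}\le e^{(m-|J|)s^2M^2/8}\;\mathbf E_S\prod_{j\in J}e^{s\,h(\theta_0,\mathbf z_j)}\le e^{ms^2M^2/8}.$$

The index sequence is independent of $S$. Thus, for $\varepsilon>0$, the inequalities of Markov and Jensen give
$$\mathbf P_S\big(\mathbf E_{\rm sgd}H>m\varepsilon\big)\le e^{-sm\varepsilon}\,\mathbf E_S\,e^{s\mathbf E_{\rm sgd}H}\le e^{-sm\varepsilon}\,\mathbf E_{\rm sgd}\mathbf E_S\,e^{sH}\le e^{-sm\varepsilon+ms^2M^2/8}.$$
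Take $\varepsilon=M\sqrt{\log(1/\delta)/(2m)}$ and $s=4\varepsilon/M^2$. The right-hand side is then $e^{-2m\varepsilon^2/M^2}=\delta$. Averaging (7) over the index sequence gives (1), which proves Theorem 1. ∎

## 4 Revisiting Stability and GCNN Architecture

Nothing in this section is needed for Theorem 1 or Corollary 1.

**Uniform Stability**: Stability also follows from (5), by the observation of [8] recalled in Section 2. Let $S^i$ be $S$ with its $i$-th sample replaced, and let $\theta_T^i$ be trained on $S^i$ with the same index sequence. Under uniform sampling or a uniformly random permutation, $\mathbf P(i\in J)\le T/m$. If $i\notin J$, the two runs coincide. Otherwise both final losses are within $\Delta$ of the initial loss. Hence
$$\big|\mathbf E_{\rm sgd}[\phi(\theta_T,\mathbf z)-\phi(\theta_T^i,\mathbf z)]\big|\le 2T\Delta/m .$$
In the replace-one convention of [15], this says $\beta_m\le T\Delta/m$.

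**Unnormalized Graph Filters**: The first term of (1) never exceeds $2MT/m$. If $M$ is independent of the graph and $T=o(m)$, the bound tends to zero for every filter. A bounded spectrum is therefore not necessary in this regime. This does not address the experiments of [15], which use $100$ epochs at $\eta=1$, where neither (1) nor (2) is informative.

**Multi-Layer GCNNs**: The architecture, the feature normalization and the Lipschitz assumptions were used only for the second entry of the minimum in (5). So (1) holds with $\Delta=M$ at any depth, provided the samples are i.i.d., the loss lies in $[0,M]$, and each update reads one sample.

**Vanishing Learning Rates**: The main theorem of [15] does not track $\eta$, but the expression (2) does. When $\eta\lambda^2$ shrinks as $T$ grows, (2) can be numerically smaller than (1). At the usual confidence levels, that regime is covered by a standard bound for linear classes ([1]; see [13, Theorem 3.3, Lemma 5.7 and Theorem 5.10]):

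*Suppose each $\psi(\cdot,\mathbf z)$ is $\alpha$-Lipschitz with values in $[0,M]$, and $\|\mathbf a_{\mathbf x}\|\le\lambda$. With probability at least $1-\delta$, for all $\|w\|\le r$, the expectation of $\psi(\mathbf a_{\mathbf x}^\top w,\mathbf z)$ exceeds its sample mean by at most $2\alpha\lambda r/\sqrt m+M\sqrt{\log(1/\delta)/(2m)}$.*

Take $\psi(u,\mathbf z)=\ell(\sigma(\mathbf a_{\mathbf x}^\top\theta_0+u),y)$ and $w=\theta_T-\theta_0$. Part I allows $r=\eta T\gamma$, so the first term of (1) may be replaced by $2\eta T\gamma^2/\sqrt m$. For $\delta\le e^{-1/2}$ and all $\eta$, $T$ and $\lambda$,
$$\frac{2\eta T\gamma^2}{\sqrt m}\le\frac{\alpha_\ell\alpha_\sigma}{\nu_\ell}\cdot4B\sqrt{\frac{\log(1/\delta)}{2m}}.$$
For such $\delta$, this recovers (2) up to a factor depending only on the loss and the activation.

## 5 Conclusion and Future Work

The generalization theorem of Verma and Zhang follows from Hoeffding's lemma once the samples read by SGD are rescored at the initial weights. The proof shows that neither smoothness nor the factor $\lambda^{2T}$ is needed. It also shows that short runs generalize with any filter, because they read little of the data. Explaining the observed advantage of normalized filters over many epochs at a constant learning rate will require a finer analysis of training.

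## References

[1] P. L. Bartlett and S. Mendelson. Rademacher and Gaussian complexities: Risk bounds and structural results. *JMLR* 3 (2002), 463–482.

[2] R. Bassily, V. Feldman, C. Guzmán and K. Talwar. Stability of stochastic gradient descent on nonsmooth convex losses. *NeurIPS*, 2020. arXiv:2006.06914.

[3] A. Blum, A. Kalai and J. Langford. Beating the hold-out: Bounds for K-fold and progressive cross-validation. *COLT*, 1999, 203–208.

[4] O. Bousquet and A. Elisseeff. Stability and generalization. *JMLR* 2 (2002), 499–526.

[5] O. Bousquet, Y. Klochkov and N. Zhivotovskiy. Sharper bounds for uniformly stable algorithms. *COLT*, 2020, 610–626.

[6] M. Cornec. Estimating subagging by cross-validation. arXiv:1011.5142, 2010.

[7] V. Feldman and J. Vondrák. High probability generalization bounds for uniformly stable algorithms with nearly optimal rate. *COLT*, 2019. arXiv:1902.10710.

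[8] M. Hardt, B. Recht and Y. Singer. Train faster, generalize better: Stability of stochastic gradient descent. *ICML*, 2016. arXiv:1509.01240.

[9] W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA* 58 (1963), 13–30.

[10] T. N. Kipf and M. Welling. Semi-supervised classification with graph convolutional networks. *ICLR*, 2017.

[11] N. Littlestone and M. K. Warmuth. Relating data compression and learnability. Technical report, University of California, Santa Cruz, 1986.

[12] S. Lv. Generalization bounds for graph convolutional neural networks via Rademacher complexity. arXiv:2102.10234, 2021.

[13] M. Mohri, A. Rostamizadeh and A. Talwalkar. *Foundations of Machine Learning*, 2nd edition. MIT Press, 2018.

[14] T. Nguyen-Cung and B. T. Nguyen. Logarithmic-free moment and generalization bounds for uniformly stable algorithms. arXiv:2608.09870, 2026.

[15] S. Verma and Z.-L. Zhang. Stability and generalization of graph convolutional neural networks. *KDD*, 2019. arXiv:1905.01004.

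[16] G. Yang, M. Li, H. Feng and X. Zhuang. Deeper insights into deep graph convolutional networks: Stability and generalization. arXiv:2410.08473, 2024.
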